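\documentclass[10pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\m}{\mathbf{m}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{The canonical barycenter via nearest points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Kim and Pass which constructs and
characterizes the Wasserstein regularized barycenter $B(\mu)$ of a probability
measure $\mu$ on a compact metric measure space $(X,d,\m)$. Under their
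hypothesis, exactly one transport plan moves each point, distributed according
to $\m$, to a nearest barycenter of $\mu$. The convergence of the regularized
minimizers, the variational characterization of the limit and the bounds on its
support are all read off from this plan. The proof uses no property of the
Wasserstein distance beyond its definition.
\end{abstract}

\section{Introduction}

In this paper, we give an elementary proof, in its full generality, of the main
theorem of Kim and Pass \cite[Theorem 2.2]{KP} on the canonical choice of a
barycenter.

Let $(X,d)$ be a compact metric space, write $P(X)$ for its Borel probability
measures, and fix a reference measure $\m\in P(X)$. The barycenters of
$\mu\in P(X)$ are the points of the nonempty compact set
\[
 b(\mu)=\argmin_{y\in X}\int_X d^2(x,y)\,d\mu(x).
\]
There may be many of them, and symmetry may forbid a preference for any one.
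Kim and Pass therefore select a probability measure on $b(\mu)$. Their
construction uses the Wasserstein distance, given by
\begin{equation}\label{eq:W}
 W_2^2(\m,\nu)=\min_\gamma\int_{X\times X}d^2(x,y)\,d\gamma(x,y),
\end{equation}
where $\gamma\in P(X\times X)$ has first marginal $\m$ and second marginal
$\nu$. For $\epsilon>0$ they minimize over $P(X)$ the functional
\begin{equation}\label{eq:F}
 F_\epsilon(\nu)=\int_X\int_X d^2(x,y)\,d\mu(x)\,d\nu(y)+\epsilon W_2^2(\m,\nu).
\end{equation}
Assuming that the minimizers in \eqref{eq:W} are always induced by maps, they
show that the minimizer of $F_\epsilon$ is unique and converges, as
$\epsilon\to0$, to the unique measure $B(\mu)$ on $b(\mu)$ closest to $\m$. They
also show that $\supp B(\mu)$ contains $\supp\m\cap b(\mu)$.

Their proof, the only one we know of, works in $P(X)$. Uniqueness comes from the
strict convexity of $W_2^2(\m,\cdot)$, quoted from \cite[Proposition 7.19]{S}.
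Convergence takes two arguments by contradiction, which use the triangle
inequality for $W_2$ and the fact that it metrizes weak-* convergence. A third
argument by contradiction, in which an optimal plan is cut and modified on a
ball, gives the lower bound on the support. The convergence part can be
shortened by the usual comparison argument for vanishing penalties (see Attouch
\cite{A}), but this still leaves the strict convexity, the semicontinuity of
$W_2$ and the modification of the plan.

We work instead in $P(X\times X)$. Since $\nu$ is free to vary, only the first
marginal of $\gamma$ is prescribed, and each point $x$ can choose its best
destination independently of the others. A single lemma then solves both the
regularized problem and the limiting one, and places each solution on an
explicit compact subset of $X\times X$. Convergence follows from one pointwise
inequality, and the lower bound on the support from the fact that a barycenter
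is its own nearest barycenter. We use two standard facts: for a compact metric
space $Z$, the space $P(Z)$ is compact and metrizable in the weak-* topology,
and the finitely supported measures are dense in it \cite[Section II.6]{P}. The
first fact also shows that the minimum in \eqref{eq:W} is attained.

The ideas behind the lemma are not new; our contribution is to reduce the whole
theorem to them. Minimization under the integral sign is classical
\cite[Theorem 14.60]{RW}, and its version for plans is used for Wasserstein
penalties by Zhang, Yang and Gao \cite{ZYG}, among others. Nearest point
projections appear as optimal maps in Castillon \cite[Section 2]{C}, and as
Wasserstein projections, for prox-regular Euclidean sets, in Maltugueva and
Pogodaev \cite[Lemma 2.9]{MP}. Averaging two plans is the standard way to prove
uniqueness in optimal transport (see, e.g., \cite{LMS}), and it also underlies
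the strict convexity mentioned above. Closest to our approach is
\cite[Corollary 3.2]{KP}, where Kim and Pass deduce from their theorem, by a
differentiability argument, that on a Riemannian manifold $B(\mu)$ is the image
of $\m$ under the nearest point projection onto $b(\mu)$.

Section~\ref{S:main} contains the complete proof. In Section~\ref{S:further},
which is not needed for it, we extend the projection formula to all the spaces
covered by the theorem.

\section{The nearest point plan: existence, uniqueness and convergence}
\label{S:main}

In this section, we construct $B(\mu)$ as a marginal of a measure on
$X\times X$. By a \emph{plan} we mean a measure $\gamma\in P(X\times X)$ with
first marginal $\m$. Its second marginal is its \emph{target}. A plan is
\emph{optimal} if it attains the minimum in \eqref{eq:W} for its own target.
The hypothesis of \cite{KP}, which we assume from now on, is the following.

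\begin{definition}[Regularity]
The space $(X,d,\m)$ is \emph{regular} if each optimal plan has the form
$(\Id,T)_\#\m$ for a Borel map $T:X\to X$.
\end{definition}

\begin{lemma}[Pointwise minimization]\label{lem}
Let $Y\subseteq X$ be nonempty and compact, let $g:Y\to\mathbb R$ be continuous,
and put
\[
 \Gamma=\{(x,y)\in X\times Y:\ y\text{ minimizes }d^2(x,\cdot)+g\text{ over }Y\}.
\]
Exactly one plan is supported in $\Gamma$. It is optimal, and its target is the
unique minimizer over $P(Y)$ of $G(\nu)=W_2^2(\m,\nu)+\int g\,d\nu$.
\end{lemma}

\begin{proof}
The function $\varphi(x)=\min_{y\in Y}[d^2(x,y)+g(y)]$ is continuous, so
$\Gamma$ is compact. The first marginals of the measures in $P(\Gamma)$ form a
compact convex subset of $P(X)$ which contains every Dirac mass, and hence
contains $\m$. So some plan is supported in $\Gamma$.

For any plan $\gamma$ with target $\nu\in P(Y)$, integrating
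$d^2(x,y)+g(y)\ge\varphi(x)$ gives
\[
 \int d^2\,d\gamma+\int g\,d\nu\ \ge\ \int\varphi\,d\m,
\]
with equality exactly when $\gamma$ is supported in $\Gamma$. For fixed $\nu$,
the minimum of the left side is $G(\nu)$. Since equality does occur,
$\min G=\int\varphi\,d\m$. Thus the plans supported in $\Gamma$ are optimal, and
their targets are precisely the minimizers of $G$.

If two plans are supported in $\Gamma$, so is their average, which is therefore
optimal and, by regularity, concentrated on the graph of a map $T$. Both plans
are then concentrated on this graph, so both equal $(\Id,T)_\#\m$.
\end{proof}

\begin{theorem}[Kim--Pass]\label{thm}
Let $(X,d,\m)$ be compact and regular, and let $\mu\in P(X)$. For every
$\epsilon>0$, the functional $F_\epsilon$ has a unique minimizer $\mu_\epsilon$.
Among the probability measures supported in $b(\mu)$, the functional
$W_2(\m,\cdot)$ has a unique minimizer $B(\mu)$. Moreover,
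$\mu_\epsilon\to B(\mu)$ weak-* as $\epsilon\to0$, and
\[
 \supp\m\cap b(\mu)\subseteq\supp B(\mu)\subseteq b(\mu).
\]
\end{theorem}

\begin{proof}
Let $V$ be the function $y\mapsto\int d^2(x,y)\,d\mu(x)$ minus its minimum
value. It is continuous and nonnegative, and its zero set is $b(\mu)$.

\paragraph*{Step 1: The minimizers.}
Apply Lemma~\ref{lem} with $Y=X$ and $g=V/\epsilon$, and call the resulting set
and plan $\Gamma_\epsilon$ and $\gamma_\epsilon$. Here $\epsilon G$ differs from
$F_\epsilon$ by a constant, so the target $\mu_\epsilon$ of $\gamma_\epsilon$ is
the unique minimizer of $F_\epsilon$. Apply it again with $Y=b(\mu)$ and $g=0$.
There is exactly one plan $\gamma_0$ supported in
\[
 \Gamma_0=\{(x,y):\ d(x,y)\le d(x,b(\mu)),\ \ V(y)=0\},
\]
and its target $B(\mu)$ is the unique minimizer of $W_2(\m,\cdot)$ over
$P(b(\mu))$. In particular, $\supp B(\mu)\subseteq b(\mu)$.

\paragraph*{Step 2: Convergence.}
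If $(x,y)\in\Gamma_\epsilon$, comparing $y$ with a barycenter nearest to $x$
gives $d^2(x,y)+V(y)/\epsilon\le d^2(x,b(\mu))$. Hence
\begin{equation}\label{eq:key}
 d(x,y)\le d(x,b(\mu))\quad\text{and}\quad V(y)\le\epsilon(\diam X)^2
 \qquad\text{on }\Gamma_\epsilon.
\end{equation}
Any weak-* limit point $\gamma$ of the $\gamma_\epsilon$ as $\epsilon\to0$ is a
plan. It is supported in the closed set defined by the first inequality, and
$\int V(y)\,d\gamma=0$ by the second. So $\gamma$ is supported in $\Gamma_0$,
and $\gamma=\gamma_0$. By compactness $\gamma_\epsilon\to\gamma_0$, and taking
targets gives $\mu_\epsilon\to B(\mu)$.

\paragraph*{Step 3: The support.}
Let $x\in\supp\m\cap b(\mu)$. The projection of $\supp\gamma_0$ to the first
factor is compact and has full $\m$-measure, so it contains $x$. As
$d(x,b(\mu))=0$, the only point of $\Gamma_0$ with first coordinate $x$ is
$(x,x)$. Hence $(x,x)\in\supp\gamma_0$, and so $x\in\supp B(\mu)$.
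\end{proof}

\begin{remark}[Other potentials]
Only the continuity of $y\mapsto\int d^2(x,y)\,d\mu(x)$ was used. The theorem
remains true, with the same proof, if this function is replaced in \eqref{eq:F}
by any continuous function on $X$, and $b(\mu)$ by its set of minimizers.
\end{remark}

\section{Further consequences for $B(\mu)$}\label{S:further}

The uniqueness of $\gamma_0$ also shows that \cite[Corollary 3.2]{KP} needs no
smooth structure. The first assertion below is close to a result of Kell
\cite[Section 3]{K}, who proves under a similar hypothesis that cyclically
monotone sets are single valued almost everywhere.

\begin{corollary}[Projection formula]\label{cor}
For $\m$-almost every $x$, there is exactly one point $T(x)$ of $b(\mu)$ nearest
to $x$. The plan $(\Id,T)_\#\m$ is optimal, and $B(\mu)=T_\#\m$.
\end{corollary}

\begin{proof}
Since $\gamma_0$ is optimal, $\gamma_0=(\Id,T)_\#\m$ for a Borel map $T$. Then
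$B(\mu)=T_\#\m$, and $T(x)$ is a barycenter nearest to $x$ for almost every $x$.
It remains to exclude other nearest barycenters.

Given a closed ball $C$, let $E$ be the projection of the compact set
$\Gamma_0\cap(X\times C)$ to the first factor. As in the first paragraph of the
proof of Lemma~\ref{lem}, there is a nonnegative measure on
$\Gamma_0\cap(X\times C)$ with first marginal $\m|_E$. Adding to it the
restriction of $\gamma_0$ to $(X\setminus E)\times X$ gives a plan supported in
$\Gamma_0$, which must be $\gamma_0$. Hence $T(x)\in C$ for almost every
$x\in E$.

Now let $C$ range over the closed balls with rational radii and centers in a
countable dense set. For $x$ outside a single null set, each of these balls that
contains a barycenter $y$ nearest to $x$ also contains $T(x)$. Therefore
$y=T(x)$.
\end{proof}

We end with an example in which both inclusions of Theorem~\ref{thm} are strict.

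\begin{example}
Let $X=\mathbb R/2\pi\mathbb Z$ with the arc length distance, and let $\m$ be
absolutely continuous. Like every compact connected Riemannian manifold with an
absolutely continuous reference measure, this space is regular, by McCann's
theorem \cite{M}. For $\mu=\frac12(\delta_0+\delta_\pi)$ we have
$b(\mu)=\{\pi/2,-\pi/2\}$, and Corollary~\ref{cor} gives
\[
 B(\mu)=\m\big((0,\pi)\big)\,\delta_{\pi/2}+\m\big((-\pi,0)\big)\,\delta_{-\pi/2}.
\]
If $\m$ is uniform on $[0,\pi/4]$, then $\supp\m\cap b(\mu)$ is empty and
$\supp B(\mu)=\{\pi/2\}$.
\end{example}

\end{document}
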